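# Power Loss And Approximation Limit Of Discrete Power Splitting For Multi-User MISO SWIPT System

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies transmission power minimization in a multi-user MISO downlink for simultaneous wireless information and power transfer (SWIPT), where each power splitter offers only $L$ ratios and the users have a common SINR target $\gamma\ge1$. For every set of ratios, we determine the exact loss relative to continuous splitting, in the worst case over channels, noise powers and energy targets. Scaling and rounding the continuous solution never loses more. The best set loses a factor $1+\tau_L$, where $1/L\le\tau_L\le(1+1/\gamma)/L$. Our main result is an asymptotically matching computational lower bound: for every rational $\gamma\ge1$, every $\epsilon\in(0,1)$ and all large $L$, the optimum for this set is NP-hard to approximate within $1+(1-\epsilon)\tau_L$. Without antenna noise, the same holds for uniformly spaced ratios with $1/L$ in place of $\tau_L$. Moreover, no set of two or more ratios admits a polynomial-time approximation scheme unless P=NP. For identical receivers, we also find the exact maximum saving of dynamic over fixed power splitting.**

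***Index Terms*—Simultaneous wireless information and power transfer, beamforming, discrete power splitting, rounding, hardness of approximation.**

## I. Introduction

A radio signal can deliver both data and energy to a device with a small battery. A power splitting receiver uses it for both purposes by dividing it between a decoder and an energy harvesting (EH) circuit. Most designs allow the splitting ratio to be any number in $(0,1)$. However, a digitally controlled splitter has finitely many settings, and a ratio computed at the base station (BS) must be signaled with finitely many bits. It is therefore important to know what finite resolution costs, both in power and in computation.

Power splitting receivers are developed in [1], [2]. For the multi-user MISO downlink, [3] minimizes the transmission power under signal-to-interference-plus-noise ratio (SINR) and EH constraints. It gives conditions under which semidefinite relaxation (SDR) is tight, conjectures that they are unnecessary, and shows by simulation that dynamic splitting needs less power than the fixed ratio $1/2$. [4] proves the conjecture, so the continuous problem is solved by one convex program. [5] treats the interference channel. Discrete ratios are considered in [6], which proposes suboptimal algorithms for a single-antenna OFDMA system. To our knowledge, neither the worst-case loss nor the approximability of discrete splitting in the MISO downlink has been determined. The known NP-hardness of multicast beamforming [7] comes from a rank constraint, which by [4] is harmless in the continuous problem here.

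In this paper, we study splitters with $L$ levels, which lie between the two schemes compared in [3]. We first find their exact worst-case loss and meet it by rounding the continuous solution. This leaves room for a better algorithm, since the discrete optimum of a given instance may be much lower than the rounded solution. We show that, for the best $L$ levels, no polynomial-time algorithm removes a fixed fraction of the rounding loss as $L\to\infty$, unless P=NP. The result holds for every fixed rational SINR target $\gamma\ge1$. For small $L$ and for general level sets we prove a constant inapproximability factor, but not a matching one. Our reduction starts from Label Cover [8], [9]. It borrows from [10], [11] the idea of encoding the constraints as a subspace in which, for unsatisfiable instances, few vertices have a dominant label.

Section II states the problem. Section III analyzes the power loss, and Section IV proves the lower bound. Section V gives numerical examples and Section VI concludes.

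*Notations:* Bold-face letters denote vectors and matrices. $(\cdot)^T$, $(\cdot)^H$ and $\|\cdot\|$ are the transpose, conjugate transpose and Euclidean norm. Approximating a value $P$ within $\beta$ means computing a number in $[P,\beta P]$.

## II. System Model and Problem Formulation

We use the model of [3]. A BS with $N_t$ antennas serves $K$ single-antenna users. User $k$ has channel $\boldsymbol h_k$, beamformer $\boldsymbol v_k$, antenna noise power $\sigma_k^2\ge0$, conversion noise power $\delta_k^2>0$ and EH target $e_k^2>0$. It sends a fraction $\rho_k$ of its received power to the decoder. Its signal and interference powers are

$$S_k=|\boldsymbol h_k^H\boldsymbol v_k|^2,\qquad I_k=\sum_{j\ne k}|\boldsymbol h_k^H\boldsymbol v_j|^2 .$$

All users have the SINR target $\gamma\ge1$. For a set $\mathcal R\subseteq(0,1)$ of available ratios, the problem is

$$\begin{aligned}P(\mathcal R)\triangleq\min_{\{\boldsymbol v_k,\rho_k\}}\ &\sum_{k=1}^K\|\boldsymbol v_k\|^2\\ \text{s.t. }\ &S_k/\gamma-I_k\ge\sigma_k^2+\delta_k^2/\rho_k,\\ &S_k+I_k+\sigma_k^2\ge e_k^2/(1-\rho_k),\\ &\rho_k\in\mathcal R,\quad k=1,\dots,K.\end{aligned}\tag{1}$$

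We consider only feasible instances. Dynamic splitting corresponds to $\mathcal R=(0,1)$, and we denote its value by $P^*$. In this case the SDR of (1) is convex and has a rank-one optimal solution [4, Proposition 4.1].

Otherwise, $\mathcal R$ is a *level set* $\{r_1<\dots<r_L\}$, and we put $r_0=0$ and $r_{L+1}=1$. The intervals $(r_i,r_{i+1})$, $0\le i\le L$, are its *gaps*. In complexity statements, $\gamma$ and $\mathcal R$ are fixed, while the channels, noise powers and EH targets are rational inputs.

Define $A_k=S_k/\gamma-I_k$ and $T_k=S_k+I_k$, so that $T_k\ge\gamma A_k$. The two QoS constraints of user $k$ are equivalent to $A_k>\sigma_k^2$ and

$$\frac{\delta_k^2}{A_k-\sigma_k^2}\le\rho_k\le1-\frac{e_k^2}{T_k+\sigma_k^2}.\tag{2}$$

## III. Rounding Based Solution

### A. Rounding Algorithm and Its Exact Loss

For $0\le r\le r'\le1$, define

$$D(r,r')\triangleq\inf_{0\le\nu<1}\left[\frac r{1-\nu}+\frac{\gamma(1-r')}{\gamma+\nu}\right].\tag{3}$$

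The bracket is convex in $\nu$. Minimizing it gives

$$D(r,r')=\begin{cases}r+1-r',&\gamma r\ge1-r',\\[2pt] \big(\sqrt r+\sqrt{\gamma(1-r')}\big)^2/(1+\gamma),&\text{otherwise.}\end{cases}\tag{4}$$

Let

$$\alpha(\mathcal R)\triangleq1+\max_{0\le i\le L}\frac{r_{i+1}-r_i}{D(r_i,r_{i+1})}.\tag{5}$$

The algorithm is given in TABLE I. Scaling all beamformers by a common factor is also used in [4, Sec. V-B], there with continuous ratios.

**TABLE I: SCALING AND ROUNDING ALGORITHM**

| Step | Operation |
|---|---|
| 1 | Solve the continuous problem by SDR. |
| 2 | Multiply every beamformer by $\sqrt{\alpha(\mathcal R)}$. |
| 3 | For each $k$, choose any $\rho_k\in\mathcal R$ satisfying (2). |

*Proposition 1:* The algorithm returns a feasible point of (1) with power $\alpha(\mathcal R)P^*$. Moreover, the supremum of $P(\mathcal R)/P^*$ over all instances equals $\alpha(\mathcal R)$. On the class of instances with all $\sigma_k=0$, both statements hold with $\alpha(\mathcal R)$ replaced by $1/(1-\Delta_{\max})$, where $\Delta_{\max}$ is the largest gap length.

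*Proof:* Fix a user and drop its index. Let $A,T$ be its values before scaling, and write $\alpha=\alpha(\mathcal R)$. After scaling, (2) describes a nonempty closed interval in $(0,1)$. Suppose that it contains no level. Then it lies in a gap $(r,r')$, so

$$\delta^2>r(\alpha A-\sigma^2),\qquad e^2>(1-r')(\alpha T+\sigma^2).$$

Put $\nu=\sigma^2/A$. Feasibility before scaling and $T\ge\gamma A$ give

$$\begin{aligned}1&\ge\frac{\delta^2}{A-\sigma^2}+\frac{e^2}{T+\sigma^2}\\&>r+1-r'+(\alpha-1)\left[\frac r{1-\nu}+\frac{\gamma(1-r')}{\gamma+\nu}\right]\ge1,\end{aligned}$$

a contradiction.

Conversely, let $1<\beta<\alpha$. There are a gap $(r,r')$ and a $\nu\in[0,1)$ for which $\beta-1$ times the bracket in (3) is less than $r'-r$. Take one user with $\|\boldsymbol h\|=1$ and

$$\sigma^2=\nu,\quad\delta^2=r(\beta-\nu)+\epsilon,\quad e^2=(1-r')(\beta\gamma+\nu)+\epsilon.$$

For small $\epsilon>0$ we have $\delta^2/(1-\nu)+e^2/(\gamma+\nu)\le1$, and hence $P^*\le\gamma$. With power at most $\beta\gamma$, every feasible ratio lies in $(r,r')$. Thus $P(\mathcal R)\ge\beta P^*$.

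Without antenna noise, both arguments apply with $\nu=0$. ■

### B. Which Levels Are The Best?

*Corollary 1:* For each $L$, there is a level set $\mathcal R_L$ for which all $L+1$ fractions in (5) have the same value $\tau_L$. It minimizes $\alpha$ among all sets of $L$ levels, and

$$1/L\le\tau_L\le(1+1/\gamma)/L.\tag{6}$$

Without antenna noise, the uniform levels $r_i=i/(L+1)$ are optimal, and their worst-case loss is exactly $1+1/L$.

*Proof:* For $\tau>0$, start from $r_0=0$ and let $r_{i+1}$ be the largest $r'\in[r_i,1]$ with $r'-r_i\le\tau D(r_i,r')$. Since $D$ is continuous and nonincreasing in $r'$, these points are continuous in $\tau$. They tend to $0$ as $\tau\to0$, and $r_2=1$ for large $\tau$.

Take the least $\tau$ with $r_{L+1}=1$. Every step then holds with equality. Indeed, a strict inequality can occur only at $r'=1$, and it would persist for a slightly smaller $\tau$. This defines $\mathcal R_L$ and $\tau_L$.

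Given other levels $\tilde r_i$, take the least $i\ge0$ with $\tilde r_{i+1}\ge r_{i+1}$. Then $(\tilde r_i,\tilde r_{i+1})$ contains $(r_i,r_{i+1})$. Enlarging a gap cannot decrease its fraction in (5), which proves optimality.

For a gap of length $\Delta$, (3) gives $\frac\gamma{1+\gamma}(1-\Delta)\le D\le1-\Delta$. Some gap has length at least $1/(L+1)$ and some gap has length at most $1/(L+1)$. This yields (6). The last statement follows from Proposition 1. ■

### C. How Much Can Dynamic Splitting Save?

The worst case in Proposition 1 includes the receiver parameters. In the comparison of [3], they are given and only the channels vary. That case also has an exact answer.

*Proposition 2:* Let all users have the same given parameters $\sigma,\delta,e$. Let $S_0>\gamma\sigma^2$ solve

$$\frac{\gamma\delta^2}{S_0-\gamma\sigma^2}+\frac{e^2}{S_0+\sigma^2}=1.$$

Then, for every $\rho\in(0,1)$,

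$$\sup_{K,N_t,\{\boldsymbol h_k\}}\frac{P(\{\rho\})}{P^*}=\max\left\{\frac{\sigma^2+\delta^2/\rho}{\sigma^2+\delta^2},\ \frac{e^2/(1-\rho)-\sigma^2}{S_0}\right\}.\tag{7}$$

*Proof:* By (2) and $A_k\le T_k/\gamma$, every feasible point has $A_k\ge\sigma^2+\delta^2$ and $T_k\ge S_0$. Scaling its power by the right-hand side of (7) therefore makes $\rho$ feasible for all users. A single user with $\|\boldsymbol h\|=1$ has $P^*=S_0$, so the supremum is at least the second term.

For the first term, we approach the SINR feasibility limit of [12]. Let the $\boldsymbol h_k$'s be the columns of the first $N_t$ rows of the unitary $K$-point DFT matrix. Then $\sum_k\boldsymbol h_k\boldsymbol h_k^H=\mathbf I$ and $\|\boldsymbol h_k\|^2=N_t/K$. Choose $N_t<K$ so that $c=(1+1/\gamma)N_t/K-1$ is positive and small.

Since $A_k=(1+1/\gamma)S_k-T_k$, all beamformers satisfy $\sum_kA_k\le c\sum_k\|\boldsymbol v_k\|^2$. Hence $cP(\{\rho\})/K\ge\sigma^2+\delta^2/\rho$. On the other hand, beams of power $p$ along the $\boldsymbol h_k$'s give $A_k=cp$ and $T_k=p$. With $\rho_k=1-\sqrt c$ we obtain

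$$cP^*/K\le\max\left\{\sigma^2+\frac{\delta^2}{1-\sqrt c},\ \sqrt c\,e^2\right\}.$$

Letting $c\to0$ completes the proof. ■

## IV. Hardness of Approximation

The reduction uses receivers that benefit from a higher level only when their incoming interference exceeds a threshold. A second kind of receiver holds the average interference just below this threshold. The BS can then save power only by distributing the interference unevenly, and doing so requires a good solution of a Label Cover instance. All instances constructed in this section have $\sigma_k=0$.

### A. Decoupling of the Users

For a receiver with parameters $\delta,e$, let $\mathcal F$ be the set of nonnegative pairs $(S,I)$ that meet its constraints at some level of $\mathcal R$. Define

$$g(J)\triangleq\min_{(S,I)\in\mathcal F}\ S+(\sqrt I-\sqrt J)^2,\qquad J\ge0.\tag{8}$$

The minimized expression equals

$$(S-\gamma I)+\left(\sqrt{(1+\gamma)I}-\sqrt{\frac J{1+\gamma}}\right)^2+\frac{\gamma J}{1+\gamma}.\tag{9}$$

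In particular, $g(J)\ge J/2$.

Consider a BS with $N_0$ *shared* antennas and one *private* antenna per user. A private antenna is heard only by its own user, with unit gain. The users form groups. Group $i$ consists of $n_i\ge n\ge16$ identical receivers with function $g_i$, all having the channel $\boldsymbol a_i\in\mathbb R^{N_0}$ from the shared antennas. One extra user, with $\delta^2=r_1/\gamma$ and $e^2=1-r_1$, hears only its private antenna.

*Lemma 1:* For this system and every $\boldsymbol c\in\mathbb R^{N_0}$,

$$\Big(1-\frac4{\sqrt n}\Big)\inf_{\mathbf W}\sum_in_ig_i\big(\|\boldsymbol a_i^T\mathbf W\|^2\big)\le P(\mathcal R)\le1+\|\boldsymbol c\|^2+\sum_in_ig_i\big((\boldsymbol a_i^T\boldsymbol c)^2\big),$$

where $\mathbf W$ ranges over the complex matrices with $N_0$ rows.

*Proof:* For the upper bound, let $(S,I)$ attain (8) for group $i$ at $J=(\boldsymbol a_i^T\boldsymbol c)^2$. Give each user of this group a beam with entry $\sqrt S$ on its private antenna and zeros elsewhere. The beam of the extra user has entry $1$ on its own antenna and $\boldsymbol c$ on the shared antennas. On each private antenna of group $i$ it has entry $\pm(\sqrt I-\sqrt J)$, where $\pm$ is the sign of $\boldsymbol a_i^T\boldsymbol c$. Each user of group $i$ then receives $(S,I)$, and the extra user receives $(1,0)$. All constraints hold, and the power is as stated.

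For the lower bound, take any feasible matrix $[\boldsymbol v_1,\dots,\boldsymbol v_K]$. Let $\mathbf W$ consist of its shared rows, and let $\boldsymbol t_k$ be the row of the private antenna of user $k$. Fix a group $i$, and put $\boldsymbol z=\boldsymbol a_i^T\mathbf W$ and $J=\|\boldsymbol z\|^2$.

A user $k$ in this group receives the amplitudes $\boldsymbol z+\boldsymbol t_k$. Separating coordinate $k$ from the others shows that $\|\boldsymbol t_k\|$ is at least the distance between

$$(\sqrt{S_k},\sqrt{I_k})\quad\text{and}\quad\big(|z_k|,\sqrt{J-|z_k|^2}\big).$$

The second point is within $\sqrt2|z_k|$ of $(0,\sqrt J)$. Hence $\|\boldsymbol t_k\|+\sqrt2|z_k|\ge\sqrt{g_i(J)}$. Taking Euclidean norms over the group and using $J\le2g_i(J)$, we get

$$\Big(\sum_{k\text{ in group }i}\|\boldsymbol t_k\|^2\Big)^{1/2}\ge\sqrt{n_ig_i(J)}-\sqrt{2J}\ge\Big(1-\frac2{\sqrt n}\Big)\sqrt{n_ig_i(J)}.$$

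Squaring and summing over the groups proves the claim. ■

### B. Two Kinds of Receivers

Fix two consecutive levels $r<r'$ of $\mathcal R$, and define

$$\Delta=r'-r,\qquad\phi^*=\frac1{(1+\sqrt{1-r'})^2},\qquad\zeta=\frac{\Delta r'}{1-r'},$$

$$m=(1+\gamma)\zeta,\qquad b=\gamma\zeta,\qquad\mu=\frac{(1-r)\zeta}r.$$

Note that $1/4<\phi^*<1$. A *switching receiver* has $\delta^2=r/(\gamma m)$ and $e^2=(1-r)/m$. Let $f$ be $m$ times its function (8).

*Lemma 2:* The function $f$ satisfies

1. $f(0)\le1$ and $f(1)\le1+b-\Delta$;
2. $f(z)\ge1+bz$ for $0\le z\le\phi^*$;
3. $f(z)\ge1+bz-\mu z$ for all $z\ge0$.

*Proof:* Put $x=m(S-\gamma I)$ and $y=m(1+\gamma)I$. By (9), $f(z)-bz$ is the minimum of

$$x+(\sqrt y-\sqrt{\zeta z})^2\tag{10}$$

over $t\in\mathcal R$, $y\ge0$ and $x$ subject to

$$x\ge\frac rt,\qquad x+y\ge\frac{1-r}{1-t}.\tag{11}$$

1) For $z=0$, take $t=r$ and $(x,y)=(1,0)$. For $z=1$, take $t=r'$, $x=r/r'$ and $y=\Delta/(r'(1-r'))$. Then (11) holds with equality and $\zeta=r'^2y$. So (10) equals $r/r'+\Delta(1-r')/r'=1-\Delta$.

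2) We must show that (10) is at least $1$, so we may assume $x<1$. Then $t>r$, and therefore $t\ge r'$. The function $\sqrt{\frac{1-r}{1-t}-x}-\sqrt{1-x}$ increases with $x$. Evaluating it at $x=r/t$ and using (11) gives

$$\sqrt y-\sqrt{1-x}\ge\sqrt{\frac{t-r}{t(1-t)}}-\sqrt{\frac{t-r}t}=\frac{\sqrt{t(t-r)/(1-t)}}{1+\sqrt{1-t}}.$$

The last expression increases with $t$ and equals $\sqrt{\zeta\phi^*}$ at $t=r'$. Thus $\sqrt y-\sqrt{\zeta z}\ge\sqrt{1-x}$, as required.

3) By (11), $r/x+(1-r)/(x+y)\le1$. Convexity of the reciprocal gives $x+(1-r)y\ge1$. Hence (10) is at least

$$1+ry-2\sqrt{y\zeta z}+\zeta z\ge1+\zeta z-\zeta z/r=1-\mu z.\qquad■$$

An *anchoring receiver* has $\delta^2=\iota r_1/\gamma$ and $e^2=(1+\gamma)(1-r_1)$, where $\iota>0$. Let $g_a$ be its function (8).

*Lemma 3:* $g_a(1)\le\gamma+\iota$, and $g_a(J)\ge\gamma+\frac12(\sqrt J-1)^2$ for all $J\ge0$.

*Proof:* The pair $(\gamma+\iota,1)$ is feasible at level $r_1$, which gives the first bound. Every feasible pair has $S\ge\max\{\gamma I,1+\gamma-I\}$. Since $\gamma\ge1$, it follows that

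$$S\ge\gamma+|I-1|\ge\gamma+(\sqrt I-1)^2.$$

Finally, $(\sqrt I-1)^2+(\sqrt I-\sqrt J)^2\ge\frac12(\sqrt J-1)^2$. ■

### C. Reduction from Label Cover

A Label Cover instance is a bipartite graph with sides $\mathcal U,\mathcal U'$, in which all vertices of $\mathcal U$ have the same positive degree. Each edge $uu'$ carries a map $\pi_{uu'}$ from $\{1,\dots,q\}$ to itself. A labeling $\ell$ of the vertices satisfies this edge if $\pi_{uu'}(\ell(u))=\ell(u')$. We use the following consequence of the PCP theorem and parallel repetition.

*Lemma 4 ([8], [9]):* For every $\xi>0$, there is a $q$ such that it is NP-hard to distinguish YES instances, in which some labeling satisfies all edges, from NO instances, in which every labeling satisfies at most a fraction $\xi$ of them.

*Proposition 3:* Let $\gamma\ge1$ be rational, $0<\kappa<1/2$ and $0<\epsilon<1/4$. There is a constant $C=C(\gamma,\kappa,\epsilon)$ with the following property. If $\mathcal R$ has consecutive levels $\kappa\le r<r'\le1-\kappa$, and $\Delta=r'-r$, then it is NP-hard to approximate $P(\mathcal R)$ within

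$$1+\left(\frac1{(1+\sqrt{1-r'})^2}-\epsilon\right)\frac\Delta{1+C\Delta}.\tag{12}$$

This holds even for real, linearly independent channels and no antenna noise.

*Proof:* Assume first that the levels are rational. Choose rational numbers $0<\epsilon_0\le\epsilon/9$ and $G\ge\gamma/\kappa^2$, so that $b,\mu\le G\Delta$. Set

$$\theta=\frac{\epsilon_0^3}{8G},\qquad\eta=\frac\theta{16},\qquad\xi=\frac{\epsilon_0\theta}{16G},$$

and take $q$ from Lemma 4. These constants do not depend on $\mathcal R$. Next choose a rational $\phi\in[\phi^*-2\epsilon_0,\phi^*-\epsilon_0]$, and set

$$\omega=\frac{10G\Delta}{\eta^2},\qquad\iota=\frac{\epsilon_0\Delta}{2^q\omega},\qquad F_0=1+b\phi+2^q\gamma\omega.$$

Then $F_0\le1+C\Delta$ with $C=G+10\cdot2^q\gamma G/\eta^2$.

*Step 1: Construction.* Index the shared antennas by the pairs $(u,l)$ with $u\in\mathcal U$ and $1\le l\le q$. Let $\mathcal V$ be the subspace of real vectors $\boldsymbol c$ such that, for every $u'\in\mathcal U'$ and every label $j$, the sum

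$$\sum_{l:\,\pi_{uu'}(l)=j}c_{ul}$$

is the same for all neighbors $u$ of $u'$. The orthogonal projector $\mathbf Q$ onto $\mathcal V$ is rational and computable in polynomial time. For $\boldsymbol x\in\mathbb R^q$, obtain $\boldsymbol a(u,\boldsymbol x)$ by placing $\boldsymbol x$ in block $u$, with zeros elsewhere, and applying $\mathbf Q$.

Let $\boldsymbol\chi\in\{0,1\}^q$ have independent entries of mean $\phi$. We use the system of Lemma 1, with the following groups for each $u\in\mathcal U$:

- for each value of $\boldsymbol\chi$, a group of $Mm\Pr(\boldsymbol\chi)$ switching receivers with vector $\boldsymbol a(u,\boldsymbol\chi)$;
- for each $\boldsymbol s\in\{\pm1\}^q$, a group of $M\omega$ anchoring receivers with vector $\boldsymbol a(u,\boldsymbol s)$.

Choose the constant $M\ge2/(\epsilon_0\Delta)$ so that all group sizes are integers and the smallest size $n$ satisfies $4F_0/\sqrt n\le\epsilon_0\Delta$. The system has $O(|\mathcal U|)$ users and antennas. The private antennas make its channels linearly independent.

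Given $\mathbf W$, let $\boldsymbol w_{ul}$ be the rows of $\mathbf{QW}$, and put $X_u(\boldsymbol x)=\|\sum_lx_l\boldsymbol w_{ul}\|$. The sum over groups in Lemma 1 equals $M\sum_uF_u$, where

$$F_u=\mathbb E\,f\big(X_u(\boldsymbol\chi)^2\big)+\omega\sum_{\boldsymbol s}g_a\big(X_u(\boldsymbol s)^2\big).$$

*Step 2: YES instances.* Let $\ell$ satisfy all edges, and let $c_{ul}$ be $1$ if $l=\ell(u)$ and $0$ otherwise. Then $\boldsymbol c\in\mathcal V$ and $\|\boldsymbol c\|^2=|\mathcal U|$. With $\mathbf W=\boldsymbol c$, we have $X_u(\boldsymbol s)=1$ and $X_u(\boldsymbol\chi)=\chi_{\ell(u)}$. Lemmas 2 and 3 give $F_u\le F_0-\phi\Delta+\epsilon_0\Delta$. By Lemma 1,

$$\frac{P(\mathcal R)}{M|\mathcal U|}\le F_0-(\phi-2\epsilon_0)\Delta.\tag{13}$$

*Step 3: Bad vertices.* Now take a NO instance and an arbitrary $\mathbf W$. Let $d_u=\max_{\boldsymbol s}|X_u(\boldsymbol s)-1|$. By convexity, $X_u(\boldsymbol\chi)\le1+d_u$. Call $u$ *bad* if $d_u>\eta$, and *good* otherwise. For a bad vertex, $1+d_u\le2d_u/\eta$, so

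$$\omega d_u^2/2=5G\Delta d_u^2/\eta^2\ge b+\mu(1+d_u)^2.$$

Lemmas 2 and 3 then give

$$F_u\ge1-\mu(1+d_u)^2+2^q\gamma\omega+\omega d_u^2/2\ge F_0.\tag{14}$$

*Step 4: Good vertices.* Let $u$ be good and put $p_{ul}=\|\boldsymbol w_{ul}\|^2$. All values $X_u(\boldsymbol s)^2$ lie in $[(1-\eta)^2,(1+\eta)^2]$, an interval of length $4\eta$. So does their average $\sum_lp_{ul}$.

The polynomial $X_u(\boldsymbol x)^2-\sum_lp_{ul}x_l^2$ is therefore at most $4\eta$ in absolute value on $\{\pm1\}^q$. It is multilinear, so the same bound holds on $[-1,1]^q$. In particular,

$$\Big|X_u(\boldsymbol\chi)^2-\sum_l\chi_lp_{ul}\Big|\le4\eta\quad\text{for all }\boldsymbol\chi\in\{0,1\}^q.\tag{15}$$

Thus $\mathbb E\,X_u(\boldsymbol\chi)^2\ge\phi-6\eta$. Also $X_u(\boldsymbol\chi)^2\le2$ and $6\eta b\le\epsilon_0\Delta$. Parts 2 and 3 of Lemma 2, together with $g_a\ge\gamma$, yield

$$F_u\ge F_0-\epsilon_0\Delta-2G\Delta\Pr\big[X_u(\boldsymbol\chi)^2>\phi^*\big].\tag{16}$$

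Call a good vertex *heavy* if some $p_{ul}$ exceeds $\theta$. If $u$ is good but not heavy, then $\sum_l\chi_lp_{ul}$ has mean at most $\phi+3\eta$ and variance at most $\theta$. Since $7\eta\le\epsilon_0/2$, (15) and Chebyshev's inequality give

$$\Pr\big[X_u(\boldsymbol\chi)^2>\phi^*\big]\le\frac{4\theta}{\epsilon_0^2}=\frac{\epsilon_0}{2G}.\tag{17}$$

*Step 5: Few vertices are heavy.* The real and imaginary parts of each column of $\mathbf{QW}$ lie in $\mathcal V$. Hence

$$\bar{\boldsymbol w}_{u'j}=\sum_{l:\,\pi_{uu'}(l)=j}\boldsymbol w_{ul}$$

does not depend on the neighbor $u$. Let $\mathcal L_{u'}=\{j:\|\bar{\boldsymbol w}_{u'j}\|^2\ge\theta/2\}$. Give each heavy $u$ a label $\ell(u)$ with $p_{u\ell(u)}>\theta$. Give each $u'$ a uniformly random label from $\mathcal L_{u'}$ when this list is nonempty. Choose all other labels arbitrarily.

Consider an edge $uu'$ with $u$ heavy, and apply (15) to the indicator vectors of the sets $\pi_{uu'}^{-1}(j)$. This shows that $\pi_{uu'}(\ell(u))\in\mathcal L_{u'}$. It also shows that each $j\in\mathcal L_{u'}$ satisfies $\sum_{l\in\pi_{uu'}^{-1}(j)}p_{ul}\ge\theta/4$. Since $\sum_lp_{ul}\le2$, we get $|\mathcal L_{u'}|\le8/\theta$.

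Every such edge is thus satisfied with probability at least $\theta/8$. The vertices of $\mathcal U$ have equal degrees, so in a NO instance the fraction of heavy vertices is at most $8\xi/\theta=\epsilon_0/(2G)$.

*Step 6: The gap.* By (14), (16), (17) and Step 5, the average of $F_u$ is at least $F_0-3\epsilon_0\Delta$. This holds for every $\mathbf W$, so Lemma 1 gives

$$\frac{P(\mathcal R)}{M|\mathcal U|}\ge F_0-4\epsilon_0\Delta.\tag{18}$$

The ratio of the bounds in (18) and (13) is at least $1+(\phi^*-8\epsilon_0)\Delta/(1+C\Delta)$, which strictly exceeds (12).

Finally, suppose that some levels are irrational. Apply the construction to nearby rational levels $\tilde r_i$, keeping the chosen pair in $[\kappa,1-\kappa]$. If all $\tilde r_i/r_i$ and $(1-\tilde r_i)/(1-r_i)$ lie in $[1/\beta,\beta]$, scaling the beams shows that the two optimal values differ by a factor of at most $\beta$ on every instance without antenna noise. For $\beta$ close enough to $1$, the gap still exceeds (12). ■

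### D. When Is The Rounding Optimal?

*Corollary 2:* Fix a rational $\gamma\ge1$.

1. For any level set with $L\ge2$, problem (1) has no polynomial-time approximation scheme unless P=NP.
2. For $\mathcal R_L$, the algorithm in TABLE I has approximation ratio at most $1+\tau_L$. For every $\epsilon\in(0,1)$ and all sufficiently large $L$, approximation within $1+(1-\epsilon)\tau_L$ is NP-hard.
3. For uniform levels and no antenna noise, statement 2 holds with $1/L$ in place of $\tau_L$.

*Proof:* Statement 1 holds because (12) exceeds $1$. The upper bounds follow from Proposition 1 and $P^*\le P(\mathcal R)$.

For the lower bound in statement 2, choose $\kappa\le1/4$ with $(1+\sqrt{2\kappa})^{-2}\ge1-\epsilon/5$. Every gap of $\mathcal R_L$ has length at most $\tau_L$, which tends to zero by (6). For large $L$, there are thus consecutive levels $r<r'$ in $[1-2\kappa,1-\kappa]$. They satisfy $\gamma r\ge1-r'$, so (4) gives $\Delta=\tau_L/(1+\tau_L)$. Proposition 3, applied with $\epsilon/5$, gives hardness within

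$$1+\frac{(1-2\epsilon/5)\,\tau_L}{1+(C+1)\tau_L}.$$

Since $C$ does not depend on $L$, this exceeds $1+(1-\epsilon)\tau_L$ for large $L$. Statement 3 follows in the same way with $\Delta=1/(L+1)$. ■

*Remark 1:* The hardness does not rely on the antenna noise being exactly zero. If $\sigma_k^2\le\nu\min\{\delta_k^2,e_k^2\}$ for all $k$, scaling the beams shows that $P(\mathcal R)$ changes by a factor in $[1-\nu,1+\nu]$. The gap survives for a small constant $\nu>0$.

## V. Numerical Examples

The values below are evaluations of the formulas above. Without antenna noise, uniform splitters with $L=1,2,4,8,16$ levels have worst-case losses of $3.01$, $1.76$, $0.97$, $0.51$ and $0.26$ dB, respectively.

Next consider the receivers simulated in [3], with $\sigma^2=\delta^2=-10$ dBm and $e^2=0$ dBm. By (7), the maximum saving of dynamic splitting over $\rho=1/2$ is $2.69$ dB at $\gamma=0$ dB and $1.76$ dB at $\gamma=10$ dB. These are suprema over all channels and system sizes. At $\gamma=10$ dB, changing the fixed ratio to $\rho=0.69$ reduces the maximum saving to $0.88$ dB.

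## VI. Conclusion

In this paper, we have determined the worst-case power loss of discrete power splitting in the MISO SWIPT downlink with a common SINR target $\gamma\ge1$. Although the continuous problem is solved by a convex program, two levels already make the problem NP-hard to approximate within some constant. For the best $L$ levels, and for uniform levels without antenna noise, scaling and rounding has the best polynomial-time guarantee to first order as $L\to\infty$, unless P=NP. The exact approximation threshold for small $L$ remains open. So does the question of whether the factor $(1+\sqrt{1-r'})^{-2}$ in (12) can be raised to $1$ for a gap at an arbitrary position.
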